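\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Quantitative characterizations of Top Trading Cycles in Shapley-Scarf housing markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Top Trading Cycles (TTC) is the only strategy-proof mechanism that is locally unanimous, and the only one that is individually rational and efficient. We ask how rarely these axioms can fail for a mechanism that differs from TTC, when $n$ agents have independent and uniformly random strict preferences. For both sets of axioms, a mechanism that departs from TTC with inverse polynomial probability has expected violation at least $\exp(-n^{1/2+o(1)})$. Neither non-bossiness nor group strategy-proofness is assumed. For local unanimity, the exponent $1/2$ is optimal when randomization is allowed: some exactly strategy-proof random mechanism departs from TTC with probability $n^{-2}$ and violates local unanimity with probability only $\exp(-n^{1/2+o(1)})$. Even among deterministic mechanisms, local unanimity admits no polynomial bound of the kind known for the Gibbard-Satterthwaite theorem.
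\end{abstract}

\noindent\textbf{Keywords}: housing market model; top trading cycles; local unanimity; strategy-proofness; random markets

\smallskip
\noindent\textbf{JEL Classification}: C78, D47, D71

\section{Introduction}

In the housing market of \citet{shapley1974}, each of $n$ agents owns one indivisible object and ranks all the objects. The case for using Top Trading Cycles (TTC) in this market rests largely on uniqueness theorems. \citet{ma1994} shows that no other mechanism is strategy-proof, individually rational, and Pareto efficient, and \citet{ekici2024} weakens the last axiom to pair efficiency. \citet{huzhang2025} replace individual rationality and efficiency by \textit{local unanimity}: a group whose members can all obtain their first choices by trading among themselves must be allowed to do so.

These theorems impose their axioms at every preference profile, and their proofs pass through very unlikely profiles, such as those where many agents rank their endowments second. A designer who accepts a small probability of failure therefore cannot conclude from them that her mechanism resembles TTC. The same concern arises in voting, where the unanimity axiom originates. There it has been answered by the quantitative Gibbard-Satterthwaite theorem, under which the probability of manipulation is at least a polynomial in the distance from the non-manipulable rules and the inverse size of the election \citep{mossel2015}. This paper studies the corresponding question for TTC and finds an answer of a different order.

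We draw the agents' strict preferences independently and uniformly, and we allow mechanisms to randomize. Let $\varepsilon$ be the probability that a mechanism selects an allocation other than that of TTC. Let $\delta$ be its expected violation of a given set of axioms. For a deterministic mechanism, $\delta$ is the probability of a profile at which some agent can manipulate or another axiom in the set fails.

Theorem~\ref{thm:robust} shows that
\[
\delta\ \ge\ \varepsilon\cdot n^{-240\sqrt{n\ln(4n/\varepsilon)}} .
\]
The bound holds for the axioms of \citeauthor{huzhang2025} and for those of \citeauthor{ekici2024}, and hence for those of \citeauthor{ma1994}. It involves manipulation by single agents only. An argument that may alter the reports of all $n$ agents loses a factor exponential in $n$. We show that, at a typical profile, any departure from TTC can be traced to a violation by altering only about $\sqrt n$ reports.

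Theorem~\ref{thm:tight} shows that the square root cannot be avoided under local unanimity. For large $n$ and every $\varepsilon$ between $e^{-n}$ and $n^{-2}$, we construct a random mechanism that is exactly strategy-proof and individually rational and has
\[
\delta\ \le\ \varepsilon\cdot e^{-\sqrt{n\ln(1/\varepsilon)}/20}.
\]
The same bound can be attained with exact local unanimity in place of exact strategy-proofness. In this range of $\varepsilon$, the two theorems determine the smallest ratio $\delta/\varepsilon$ among random mechanisms, up to a factor $O(\log n)$ in the exponent.

The construction uses a family of strategy-proof mechanisms, each of which alters one trading cycle of TTC. The affected agents cannot undo the alteration by misreporting. We apply it only to long cycles that are cleared late, whose members almost never all receive their first choices under TTC. Proposition~\ref{prop:det} uses the same family without randomization. For every fixed $L$, a deterministic strategy-proof mechanism can depart from TTC with probability bounded away from zero while violating local unanimity with probability $O(n^{-L})$. So the polynomial bound known for voting has no counterpart under local unanimity, even for deterministic mechanisms. We do not determine the optimal exponent for deterministic mechanisms, or for the axioms of \citeauthor{ma1994} and \citeauthor{ekici2024}.

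Section~\ref{sec:model} presents the model, and Section~\ref{sec:axioms} defines the approximate axioms. Section~\ref{sec:robust} proves Theorem~\ref{thm:robust}. Section~\ref{sec:tight} proves Theorem~\ref{thm:tight} and Proposition~\ref{prop:det}.

\paragraph{Related literature}
Our starting point is Theorem 2 of \citet{huzhang2025}. Like theirs, our proof proceeds by induction over the cycles of TTC and uses reports that specify only the top two objects. Their induction, like the short proof of \citeauthor{ma1994}'s theorem by \citet{sethuraman2016}, may change the reports of almost all agents. Our task is to limit that number. The idea of using pair efficiency in place of Pareto efficiency is due to \citet{ekici2024}, and Lemma~\ref{lem:top} is an approximate form of his result for a single cycle.

Other papers weaken the axioms but still impose them at every profile. \citet{kamada2025} require unanimity only for groups of bounded size, in a model with bounded cycles. \citet{ekiciyenmez2026} characterize TTC by strategy-proofness, unanimity for individuals and pairs, and one further requirement on pairs. They show that the last requirement cannot be dropped, so it is known that strategy-proof mechanisms other than TTC can respect individuals and pairs. Theorem~\ref{thm:tight} requires more, since its mechanism must differ from TTC far more often than it fails any group. \citet{coreno2025} and \citet{demoor2026} weaken the incentive axiom instead.

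The quantitative approach to strategy-proofness was developed for voting by \citet{friedgut2011}, \citet{isaksson2012}, and \citet{mossel2015}. We adopt their distribution of preferences and their way of measuring distance and manipulability. TTC under random preferences is analyzed by \citet{frieze1995} and \citet{knuth1996}, and with priorities by \citet{che2026}. That TTC has on the order of $\sqrt n$ cycles goes back to \citeauthor{frieze1995}, and Lemma~\ref{lem:count} is close to calculations in the first two of these papers. We prove the estimates that we use.

\section{The housing market model}\label{sec:model}

The agents are $I=\{1,\ldots,n\}$, with $n\ge3$, and agent $i$ owns object $o_i$. For $J\subseteq I$, write $O_J=\{o_i:i\in J\}$. A profile $P=(\succ_i)_{i\in I}$ lists a linear order of all objects for each agent. An allocation is a bijection $\mu:I\to O_I$. Probabilities and expectations over $P$ always refer to the uniform distribution on profiles.

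A \textbf{cycle} $Z$ is a nonempty set of agents arranged in cyclic order. The successor of $i$ in the cycle under discussion is denoted by $i^+$. An allocation \textbf{executes} $Z$ if it gives $o_{i^+}$ to each $i\in Z$. We call $Z$ a \textbf{top cycle} at $P$ if each $i\in Z$ ranks $o_{i^+}$ first among all objects. An allocation $\mu$ is:
\begin{itemize}
\item \textbf{Locally unanimous} if it executes every top cycle;\footnote{This is equivalent to the definition in the Introduction, by Lemma 1 of \citet{huzhang2025}.}
\item \textbf{Individually rational} if $\mu(i)\succsim_i o_i$ for every $i$;
\item \textbf{Pair efficient} if there are no agents $i,j$ with $\mu(j)\succ_i\mu(i)$ and $\mu(i)\succ_j\mu(j)$.
\end{itemize}
Every Pareto efficient allocation is pair efficient.

In \textbf{TTC}, each remaining agent points to the owner of her favorite remaining object. A resulting cycle is executed and cleared from the market, and this is repeated until no agent remains. The cleared cycles, called the \textbf{TTC cycles}, do not depend on the order of clearing. TTC selects an allocation with the three properties above, and it is strategy-proof \citep{roth1982}.

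We will often \textbf{freeze} a nonempty set $J$ of agents. This means that we run TTC for as long as possible without letting the members of $J$ point. Let $R(J)\supseteq J$ be the set of agents who remain. It depends neither on the order of clearing nor on the preferences of $J$. Three facts follow directly from the procedure.
\begin{itemize}
\item[(F1)] For $J\subseteq S$, we have $R(J)=S$ if and only if $R(S)=S$ and no cycle forms when each agent in $S\setminus J$ points to the owner of her favorite object in $O_S$.
\item[(F2)] TTC gives agent $i$ her favorite object in $O_{R(\{i\})}$.
\item[(F3)] $Z$ is a TTC cycle if and only if each $i\in Z$ ranks $o_{i^+}$ first in $O_{R(Z)}$.
\end{itemize}

We also use Cayley's formula for forests: if $\emptyset\ne J\subseteq S$, then a fraction $|J|/|S|$ of the maps from $S\setminus J$ to $S$ have no cycle. Write $(m)_L=m(m-1)\cdots(m-L+1)$.

\begin{lemma}\label{lem:count}
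Let $\emptyset\neq J\subseteq S\subseteq I$, with $|J|=L$ and $|S|=m$. Then
\[
\Pr[R(J)=S]=\frac Lm\binom nm^{-1}.
\]
Among the cycles $Z$ with $|Z|=L$ and $|R(Z)|=m$, the expected number of TTC cycles is $(m)_L/m^{L+1}$, and the expected number of top cycles is $(m)_L/(m\,n^L)$.
\end{lemma}

\begin{proof}
By symmetry, $q_m=\Pr[R(S)=S]$ depends on $S$ only through $m$. This event is determined by the preferences outside $S$. So (F1) and Cayley's formula give $\Pr[R(J)=S]=q_mL/m$. Summing over $S$ gives
\[
\sum_{m=L}^n\binom{n-L}{m-L}\frac Lm\,q_m=1\qquad(L=1,\ldots,n).
\]
This triangular system has a unique solution. If $q_m=\binom nm^{-1}$, the summand equals $\binom{m-1}{L-1}/\binom nL$, and these terms add up to one. This proves the formula.

There are $\binom nm(m)_L/L$ ways to choose $S$ and a cycle $Z$ of length $L$ in $S$. The event $R(Z)=S$ is independent of the preferences of $Z$. Given this event, $Z$ is a TTC cycle with probability $m^{-L}$ by (F3), and a top cycle with probability $n^{-L}$. Multiplying gives the two expectations.
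\end{proof}

\section{Approximate axioms}\label{sec:axioms}

A \textbf{mechanism} $\psi$ assigns a lottery over allocations to each profile. It is \textbf{deterministic} if all these lotteries are degenerate. It is locally unanimous, or individually rational, if every allocation that it selects with positive probability has that property. Let $\psi_i(P)[U]$ be the probability that $i$ receives an object in the set $U$ at $P$. For a single object we write $\psi_i(P)[o]$.

The \textbf{gain from manipulation} at $P$ is
\[
g(P)=\max\big(\psi_i(\succ_i',P_{-i})[U]-\psi_i(P)[U]\big),
\]
where the maximum is over agents $i$, reports $\succ'_i$, and sets $U=\{o:o\succsim_i o'\}$ with $o'\in O_I$. The mechanism is \textbf{strategy-proof} if $g$ is identically zero, that is, if truth-telling always stochastically dominates every other report. For a deterministic mechanism, $g(P)$ is one if some agent can manipulate at $P$ and zero otherwise.

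Let $u(P)$ be the probability that the allocation selected at $P$ is not locally unanimous. Let $u^*(P)$ be the probability that it fails individual rationality or pair efficiency. Put $v=\max\{g,u\}$ and $v^*=\max\{g,u^*\}$.

\begin{definition}
The \textbf{distance} $d(\psi)$ of a mechanism from TTC is the probability, over the profile and the lottery, that it selects an allocation other than $TTC(P)$. Its \textbf{expected violations} are $\delta(\psi)=\E\,v(P)$ and $\delta^*(\psi)=\E\,v^*(P)$.
\end{definition}

Thus $\delta$ refers to the axioms of \citeauthor{huzhang2025}, and $\delta^*$ to those of \citeauthor{ekici2024}. Using Pareto efficiency in place of pair efficiency can only increase $\delta^*$.

We say that $\psi$ is \textbf{$\eta$-accurate} on a set of profiles if $v\le\eta$ throughout the set, or if $v^*\le\eta$ throughout the set. Given a reference profile $P$, agent $i$'s report $\langle x\rangle$ is obtained from $\succ_i$ by moving object $x$ to the top. Her report $\langle x,y\rangle$ is obtained by moving $x$ to first place and $y$ to second place. We call these reports \textbf{promotions}. The next lemma is the only step in the proof of Theorem~\ref{thm:robust} where the two sets of axioms need separate arguments.

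\begin{lemma}\label{lem:top}
Let $Y$ be a top cycle at a profile $Q$ in which the members of $Y$ report promotions. Suppose that $\psi$ is $\eta$-accurate on the profiles that agree with $Q$ outside $Y$ and in which the members of $Y$ report promotions. Then $\psi_a(Q)[o_{a^+}]\ge1-5|Y|\eta$ for every $a\in Y$.
\end{lemma}

\begin{proof}
If $v\le\eta$, the claim follows from $u(Q)\le\eta$. Suppose that $v^*\le\eta$ on the given set, and use induction on $|Y|$. For $|Y|=1$, approximate individual rationality gives the claim.

Let $|Y|\ge2$, and let $c$ be the predecessor of $a$. Obtain $Q^1$ from $Q$ by letting $a$ report $\langle o_{a^+},o_a\rangle$. Obtain $Q^2$ and $Q^3$ from $Q^1$ by letting $c$ report $\langle o_a,o_{a^+}\rangle$ and $\langle o_{a^+}\rangle$, respectively. At $Q^3$, the agents in $Y\setminus\{a\}$ form a top cycle. Hence $\psi_c(Q^3)[o_{a^+}]\ge p$, where $p=1-5(|Y|-1)\eta$. Since $g(Q^2)\le\eta$, agent $c$ receives $o_a$ or $o_{a^+}$ at $Q^2$ with probability at least $p-\eta$.

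At $Q^2$, an individually rational allocation that gives $o_{a^+}$ to $c$ must give $o_a$ to $a$, and so it is not pair efficient. Therefore $\psi_c(Q^2)[o_a]\ge p-2\eta$. Since $c$ ranks $o_a$ first at $Q^1$, we obtain $\psi_c(Q^1)[o_a]\ge p-3\eta$. At $Q^1$, an individually rational allocation that gives $o_a$ to $c$ must give $o_{a^+}$ to $a$. So $\psi_a(Q^1)[o_{a^+}]\ge p-4\eta$. Finally, $g(Q)\le\eta$ gives $\psi_a(Q)[o_{a^+}]\ge p-5\eta$.
\end{proof}

\section{Quantitative characterization of TTC}\label{sec:robust}

\subsection{Main result}

\begin{theorem}\label{thm:robust}
Let preferences be independent and uniformly distributed. Every mechanism $\psi$, deterministic or not, with $d(\psi)=\varepsilon>0$ satisfies
\[
\min\{\delta(\psi),\delta^*(\psi)\}\ \ge\ \varepsilon\cdot n^{-240\sqrt{n\ln(4n/\varepsilon)}}.
\]
\end{theorem}

The idea is easiest to see for a deterministic mechanism. Suppose that it does not execute some TTC cycle. We change the reports of the members one at a time, aiming to create a top cycle that is not executed. This can be interrupted when the next member turns out to receive something better than her TTC assignment. In that case an earlier TTC cycle is not executed, and we start again with that cycle. The changes already made must be kept, because without non-bossiness undoing them might restore the TTC allocation. To keep their total number small, we deal first with the members who envy the most recently cleared objects. An interruption that comes after many changes then takes us far back in the order of clearing.

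To make this precise, we clear the cycles in the order of the following procedure, which is the version of TTC in \citet{abdulkadiroglu1999}. Maintain a path of remaining agents, starting it from the remaining agent with the lowest index whenever it is empty. The last agent on the path \textbf{requests} her favorite remaining object. If its owner is not on the path, append the owner. Otherwise, clear the cycle that has formed and continue with the rest of the path.

Let $C_1,\ldots,C_T$ be the cycles in the order in which they are cleared. For each agent $i$, let $e(i)$ be the largest $s$ such that $i$ prefers some object in $O_{C_s}$ to her TTC assignment. Put $e(i)=0$ if there is no such $s$. Then $e(i)<t$ for $i\in C_t$.

\begin{definition}
Put $w_0=0$ and
\[
w_t=\max_{0\le s<t}\Big(w_s+\big|\{i\in C_t:e(i)\ge s\}\big|\Big)\qquad(t=1,\ldots,T).
\]
The \textbf{width} of the profile is $w(P)=w_T$.
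\end{definition}

The sequence $w_t$ is nondecreasing, and $|C_t|\le w_t\le n$. Let $N_r(P)$ be the set of profiles obtained from $P$ by letting at most $r$ agents report promotions.

\begin{lemma}\label{lem:local}
If $\psi$ is $\eta$-accurate on $N_{w(P)}(P)$, then each agent receives her TTC assignment at $P$ with probability at least $1-5n(4n^2)^{w(P)}\eta$.
\end{lemma}

\begin{proof}
Write $\mu=TTC(P)$, $w=w(P)$, $K=4n^2$, and $\theta=5n\eta$. The quantities $C_t$, $e(i)$, and $w_t$ always refer to $P$. We prove the following statement by induction on $t$.

\medskip
\noindent\textbf{Claim.} Let $Q$ be obtained from $P$ by letting at most $w-w_t$ agents outside $C_1\cup\cdots\cup C_t$ report promotions. Then $\psi_i(Q)[\mu(i)]\ge1-K^{w_t}\theta$ for every $i\in C_t$.
\medskip

The lemma follows by taking $Q=P$. Fix $t$ and $Q$, and assume the Claim for all smaller indices. Every profile used below is obtained from $Q$ by promotions of members of $C_t$. It belongs to $N_w(P)$ because $|C_t|\le w_t$.

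Number the members of $C_t$ from $1$ to $|C_t|$ in nonincreasing order of $e$, and let $\rho(c)$ be the number of $c$. At least $\rho(c)$ members $i$ have $e(i)\ge e(c)$. Hence
\begin{equation}\label{eq:rank}
w_{e(c)}\le w_t-\rho(c).
\end{equation}

\textbf{Step 1: an unchanged member rarely does better than under TTC.}
Let $Q'$ be obtained from $Q$ by promotions of a set $A\subseteq C_t$ with $|A|\le k$. Let $c\in C_t\setminus A$ have $\rho(c)\ge k$, and obtain $Q''$ from $Q'$ by letting $c$ report $\langle\mu(c)\rangle$. We show that
\begin{equation}\label{eq:step1}
\psi_c(Q')[\mu(c)]\ \ge\ \psi_c(Q'')[\mu(c)]-nK^{w_t-k}\theta .
\end{equation}
An object that $c$ prefers to $\mu(c)$ equals $\mu(j)$ for some $j\in C_s$ with $s\le e(c)$. By \eqref{eq:rank}, $w_s\le w_t-k$. At most $w-w_t+k\le w-w_s$ agents have changed their reports in $Q'$, all of them outside $C_1\cup\cdots\cup C_s$. So the Claim for $s$ applies to $Q'$, and $c$ receives $\mu(j)$ with probability at most $K^{w_t-k}\theta$. There are at most $n-1$ such objects. Since $g(Q')\le\eta$, agent $c$ receives $\mu(c)$ or a better object with probability at least $\psi_c(Q'')[\mu(c)]-\eta$. This proves \eqref{eq:step1}.

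\textbf{Step 2: changing the members one at a time.}
For $1\le k\le|C_t|$, a \textit{$k$-position} is a tuple $(Q',A,Y,a)$ with the following properties, where successors are taken in $Y$:
\begin{itemize}
\item $A\subseteq C_t$ has $k$ members, and $Q'$ is obtained from $Q$ by their promotions;
\item $Y$ is a cycle of members of $C_t$, and $a\in Y\cap A$;
\item each $i\in Y\cap A$ ranks $o_{i^+}$ first in $Q'$;
\item each $c\in Y\setminus A$ has $\mu(c)=o_{c^+}$ and $\rho(c)\ge k$.
\end{itemize}
Its \textit{deficit} is $1-\psi_a(Q')[o_{a^+}]$. Let $D_k$ be the largest deficit of a $k$-position, and put $D_{|C_t|+1}=0$. We show by induction on $|Y\setminus A|$ that the deficit of a $k$-position is at most
\begin{equation}\label{eq:deficit}
\theta+|Y\setminus A|\,\big(D_{k+1}+(n+2)K^{w_t-k}\theta\big).
\end{equation}

If $Y\subseteq A$, then $Y$ is a top cycle and Lemma~\ref{lem:top} applies. Otherwise, let $c$ be the member of $Y\setminus A$ with the smallest $\rho(c)$. Obtain $Q^1$ and $Q^2$ from $Q'$ by letting $a$ report $\langle o_{c^+}\rangle$ and $\langle o_{a^+},o_{c^+}\rangle$, respectively. Obtain $Q^3$ from $Q^2$ by letting $c$ report $\langle o_{c^+}\rangle$.

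Let $Y^1$ be the cycle that follows $Y$ from $c^+$ to $a$ and then returns to $c^+$. It does not contain $c$. So $(Q^1,A,Y^1,a)$ is a $k$-position with $|Y^1\setminus A|<|Y\setminus A|$. By the choice of $c$, the tuple $(Q^3,A\cup\{c\},Y,c)$ is a $(k+1)$-position. Agents $a$ and $c$ cannot both receive $o_{c^+}$, so \eqref{eq:step1} gives
\[
\psi_a(Q^2)[o_{c^+}]\le1-\psi_c(Q^2)[o_{c^+}]\le D_{k+1}+nK^{w_t-k}\theta .
\]
The bounds on $a$'s gain from manipulation at $Q'$ and at $Q^2$ give
\[
\psi_a(Q')[o_{a^+}]\ \ge\ \psi_a(Q^2)[o_{a^+}]-\eta\ \ge\ \psi_a(Q^1)[o_{c^+}]-\psi_a(Q^2)[o_{c^+}]-2\eta .
\]
So the deficit of $(Q',A,Y,a)$ exceeds that of $(Q^1,A,Y^1,a)$ by at most $D_{k+1}+(n+2)K^{w_t-k}\theta$. This proves \eqref{eq:deficit}.

\textbf{Step 3: conclusion.}
Since $|Y\setminus A|\le n-1$, the bound \eqref{eq:deficit} gives $D_k\le nD_{k+1}+n(n+2)K^{w_t-k}\theta$. As $K\ge2n$, downward induction on $k$ yields $D_k\le2n(n+2)K^{w_t-k}\theta$.

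Take any $i\in C_t$, and obtain $Q''$ from $Q$ by letting $i$ report $\langle\mu(i)\rangle$. Then $(Q'',\{i\},C_t,i)$ is a $1$-position. By \eqref{eq:step1} with $A=\emptyset$ and $k=1$,
\[
1-\psi_i(Q)[\mu(i)]\le D_1+nK^{w_t-1}\theta\le(2n^2+5n)K^{w_t-1}\theta\le K^{w_t}\theta .\qedhere
\]
\end{proof}

\subsection{The width of a random profile}

\begin{lemma}\label{lem:width}
For every $\lambda\ge1$, $\Pr\big[w(P)>36\sqrt{n\lambda}\,\big]\le(n+2)e^{-\lambda}$.
\end{lemma}

\begin{proof}
Since $w(P)\le n$, we may assume that $\lambda\le n$. Put $b=\sqrt{n\lambda}$, so that $b\ge\lambda$ and $b\ge\sqrt n$. Let $S_t$ be the set of agents who remain just before $C_t$ is cleared, and let $m_t=|S_t|$.

\textbf{Step 1: the lengths of the cycles.}
If $3\sqrt{m\lambda}<L\le m$, then
\[
(m)_L/m^{L+1}\le e^{-(L-1)^2/(2m)}/m\le e^{-\lambda}/m .
\]
Sum this over $L$ and $m$, and apply Lemma~\ref{lem:count}. Since $R(C_t)\subseteq S_t$, we find that, except with probability $ne^{-\lambda}$,
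\begin{equation}\label{eq:length}
|C_t|\le3\sqrt{m_t\lambda}\quad\text{for every }t.
\end{equation}

\textbf{Step 2: the number of cycles.}
An agent makes a new request only after her previously requested object has left. So, given all earlier requests, each request is uniform over the remaining objects. Call a cycle \textit{short} if it has at most $\sqrt m$ members, where $m$ agents remain just before it is cleared. Any other cycle reduces the square root of the number of remaining agents by at least $1/2$. There are therefore at most $2\sqrt n$ cycles that are not short.

A request made when $m$ agents remain closes a short cycle with conditional probability at most $1/\sqrt m$. Each request appends an agent or clears a cycle, so at most $2m$ requests are made while at most $m$ agents remain. The sum $\sigma$ of these conditional probabilities thus always satisfies $\sigma\le\sum_{j=1}^{2n}\sqrt{2/j}\le4\sqrt n$.

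Let $T'$ be the number of short cycles. Applying $1+p\le e^p$ to one request at a time gives $\E[2^{T'}e^{-\sigma}]\le1$. Hence $\E\,2^T\le2^{2\sqrt n}e^{4\sqrt n}\le e^{6b}$, and
\[
\Pr[T>11b]\le e^{6b}\,2^{-11b}\le e^{-\lambda}.
\]

\textbf{Step 3: the sums that define the width.}
Condition on the whole sequence of requests, and suppose that it satisfies \eqref{eq:length} and $T\le11b$. This event restricts each agent's preference separately, so preferences remain independent. By definition, $w(P)$ is the maximum of
\begin{equation}\label{eq:chain}
|C_{t_1}|+\sum_{j=2}^k\big|\{i\in C_{t_j}:e(i)\ge t_{j-1}\}\big|
\end{equation}
over all sequences $1\le t_1<\cdots<t_k=T$. The first term is at most $3b$. Each cleared cycle causes at most one repeated request, so the agents who request more than once contribute at most $T\le11b$ to the sum. Fix a sequence, and let $X$ be the contribution of the other agents to the sum.

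Suppose that $i\in C_t$ requests only once, when the set of remaining agents is $S\supseteq S_t$. Her preference is uniform subject to her assignment being her favorite object in $O_S$. For $1\le s<t$, we have $e(i)\ge s$ exactly when this object is not her favorite in $O_{S_s}$. The probability of this event is zero if $S_s\subseteq S$, and is $1-|S|/m_s$ otherwise. In both cases it is at most $1-m_t/m_s$. By \eqref{eq:length},
\[
|C_t|\Big(1-\frac{m_t}{m_s}\Big)\le3\sqrt\lambda\;\frac{m_s-m_t}{\sqrt{m_s}}\le6\sqrt\lambda\,\big(\sqrt{m_s}-\sqrt{m_t}\big).
\]
These bounds telescope along the sequence. So $X$ is a sum of independent indicators with total mean at most $6b$, and $\E\,2^X\le e^{6b}$. There are at most $2^{11b}$ sequences. The conditional probability that one of them has $X>22b$ is at most $2^{11b}e^{6b}2^{-22b}\le e^{-\lambda}$. Outside this event, \eqref{eq:chain} is at most $3b+11b+22b=36b$ for every sequence.
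\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Put $\lambda=\ln(4n/\varepsilon)$ and $r=\lfloor36\sqrt{n\lambda}\rfloor$. By Lemma~\ref{lem:width}, $\Pr[w(P)>r]\le\varepsilon/2$. If $w(P)\le r$, apply Lemma~\ref{lem:local} with $\eta=\sum_{Q\in N_r(P)}v(Q)$, and sum over the agents. The probability that $\psi$ departs from TTC at $P$ is then at most
\[
5n^2(4n^2)^r\sum_{Q\in N_r(P)}v(Q).
\]
A given $Q$ belongs to $N_r(P)$ for at most $n^{3r}$ profiles $P$. Indeed, $P$ is recovered from $Q$ by $r$ possibly trivial operations, each of which chooses an agent and new positions for her top two objects. Averaging over $P$ gives
\[
\varepsilon\le\varepsilon/2+5n^2(4n^5)^r\,\delta(\psi).
\]
For $n\ge3$, we have $4n^5\le n^{6.5}$ and $10n^2\le n^5$. Therefore $\delta(\psi)\ge\varepsilon\, n^{-240\sqrt{n\lambda}}$. The same argument with $v^*$ in place of $v$ bounds $\delta^*(\psi)$.
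\end{proof}

Local unanimity cannot be replaced in Theorem~\ref{thm:robust} by ordinary unanimity, which binds only when all first choices are distinct. The no-trade mechanism is group strategy-proof and individually rational, and its distance from TTC tends to one. Yet it violates ordinary unanimity with probability at most $n!/n^n=e^{-n+o(n)}$. So the characterization of TTC by these three axioms \citep{takamiya2001} does not satisfy the bound.

\section{Tightness under local unanimity}\label{sec:tight}

\begin{theorem}\label{thm:tight}
Let preferences be independent and uniformly distributed. For all sufficiently large $n$ and every $\varepsilon\in[e^{-n},n^{-2}]$, there is an individually rational random mechanism $\psi$ with
\[
d(\psi)=\varepsilon\qquad\text{and}\qquad\delta(\psi)\le\varepsilon\cdot e^{-\sqrt{n\ln(1/\varepsilon)}/20}.
\]
It can be chosen to be either (1) strategy-proof or (2) locally unanimous.
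\end{theorem}

In particular, fix $a\ge2$. By Theorems~\ref{thm:robust} and~\ref{thm:tight}, the smallest $\delta(\psi)$ among random mechanisms at distance $n^{-a}$ from TTC is $\exp(-n^{1/2+o(1)})$.

\subsection{Altering one trading cycle}

Fix integers $2\le L\le M\le n$ and a cycle $Z$ of length $L$. Let $z$ be the endowment of the member of $Z$ with the lowest index, and let $\ell$ be that member's predecessor. We define a deterministic mechanism $\psi^Z$.

Given a profile, put $S=R(Z)$ and $F=S\setminus Z$. We call the agents in $F$ \textbf{followers}. Execute $Z$ provisionally, so that each $i\in Z$ \textbf{holds} $o_{i^+}$ and each follower holds her endowment. In particular, $\ell$ holds $z$. Define a directed graph $G$ on $S$ as follows:
\begin{itemize}
\item each $i\in Z$ points to the holder of her favorite object in $O_S\setminus\{o_{i^+}\}$;
\item each follower points to the holder of her favorite object in $O_F\cup\{z\}$.
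\end{itemize}
We say that $Z$ is \textbf{ready} if:
\begin{itemize}
\item[(a)] each $i\in Z$ ranks $o_{i^+}$ first in $O_S$, so that $Z$ is a TTC cycle;
\item[(b)] $|S|\le M$;
\item[(c)] $G$ has exactly one cycle $\Gamma$, and $\Gamma$ contains a member of $Z$.
\end{itemize}

If $Z$ is not ready, $\psi^Z$ selects the TTC allocation. If $Z$ is ready, the agents outside $S$ receive their TTC assignments. Each agent in $\Gamma$ receives the object held by the agent to whom she points, and the other members of $Z$ keep the objects that they hold. The followers outside $\Gamma$ run TTC among themselves.

\begin{example}
Let $n=5$, $M=4$, and $Z=(1,2,3)$, so that $z=o_1$ and $\ell=3$. Consider a profile that begins as follows:
\[
\begin{array}{ccccc}
\succ_1&\succ_2&\succ_3&\succ_4&\succ_5\\\hline
o_5&o_5&o_5&o_5&\underline{o_5}\\
\underline{o_2}&\underline{o_3}&o_1&\underline{o_1}&\vdots\\
o_1&o_2&\underline{o_4}&o_4&
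\end{array}
\]
TTC executes $Z$ and leaves agents $4$ and $5$ with their endowments. Here $S=\{1,2,3,4\}$, and $G$ consists of $2\to1\to3\to4\to3$. So $Z$ is ready, and $\psi^Z$ selects the underlined allocation, which is locally unanimous. Agent $3$ cannot recover $o_1$ by ranking her endowment immediately below it. The cycle of $G$ would then be $3\to2\to1\to3$, and all three members would keep their endowments.
\end{example}

\begin{lemma}\label{lem:gadget}
The mechanism $\psi^Z$ is strategy-proof and individually rational. It differs from TTC exactly when $Z$ is ready, and it executes every top cycle other than $Z$.
\end{lemma}

\begin{proof}
Each agent in $\Gamma$ chooses from a set that contains her endowment. Every other assignment comes from TTC in some submarket. So $\psi^Z$ is individually rational. When $Z$ is ready, a member of $Z\cap\Gamma$ does not receive her TTC assignment. In that case, any top cycle other than $Z$ is disjoint from $Z$, since both are TTC cycles. It therefore lies outside $R(Z)$ and is executed.

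To prove strategy-proofness, fix an agent and the reports of the others. If she receives her TTC assignment at every report, she cannot manipulate. So suppose that at some report she receives a different object. Then $Z$ is ready at that report and she belongs to $R(Z)$. Let $S$, $F$, and $\Gamma$ be as at that report. For her other reports, let $G$ denote the graph formed on this same set $S$. Only her own arc in $G$ depends on her report. Also, $R(S)=S$ at all her reports.

\textbf{A member $i\in Z$.}
Her report does not affect $R(Z)$. She belongs to $\Gamma$, so every other vertex of $G$ leads to her. Thus (c) holds at all her reports. By (F1) and (a), $R(\{i\})=S$. If she ranks $o_{i^+}$ first in $O_S$, then $Z$ is ready and she receives her favorite object in $O_S\setminus\{o_{i^+}\}$. Otherwise, $Z$ is not ready, and by (F2) she receives her favorite object in $O_S$. In both cases she receives her reported favorite in the fixed set $O_S\setminus\{o_{i^+}\}$. So she cannot manipulate.

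\textbf{A follower $j\in F$.}
The cycle $\Gamma$ contains a follower, since otherwise all followers would receive their TTC assignments. Hence, at every report of $j$, the graph $G$ has no cycle inside $Z$ and no cycle inside $F\setminus\{j\}$. Let $h$ be the first follower on the path from $\ell$ in $G$. This agent does not depend on $j$'s report.

Form an auxiliary housing market on $F\cup\{\ell\}$. Each follower has her own endowment and preference. Agent $\ell$ owns $z$ and has a fixed preference that ranks $o_h$ first. In the first step of TTC in this market, the followers point as in $G$. We claim that, at every report, $j$ receives under $\psi^Z$ her TTC assignment in the auxiliary market. This implies that she cannot manipulate.

Suppose first that $G$ has a cycle inside $F$. It contains $j$, and it is cleared in the first step of the auxiliary market. In the original market, TTC can clear $I\setminus S$, then $Z$, and then this cycle. So TTC gives $j$ the same object in both markets. If $j\notin R(Z)$, she receives this object under $\psi^Z$. If $j\in R(Z)$, then $R(Z)=R(Z\cup\{j\})=S$ and (c) fails, so she again receives it.

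Suppose next that $G$ has no cycle inside $F$. Then no cycle forms when the followers point to the owners of their favorite objects in $O_S$, because such a cycle would also belong to $G$. So $R(Z)=S$ by (F1). Every cycle of $G$ meets both $F$ and $Z$, and all arcs from $F$ to $Z$ end at $\ell$. Therefore $G$ has a unique cycle and $Z$ is ready. The followers on this cycle are those on the path from $h$ to $\ell$. They are exactly the followers cleared in the first step of the auxiliary market, and they receive the same objects there. In both markets, the remaining followers run TTC among themselves. This proves the claim.
\end{proof}

\subsection{Random mechanisms}

A given long cycle is very unlikely to be ready, so a fixed lottery over the mechanisms $\psi^Z$ would almost never differ from TTC. We instead give each ready cycle probability $1/n$. Ready cycles are TTC cycles and hence disjoint, so there are at most $n$ of them. Let $\Phi$ select $\psi^Z(P)$ with probability $1/n$ for each ready cycle $Z$ of length $L$, and select $TTC(P)$ with the remaining probability. As an identity between lotteries,
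\begin{equation}\label{eq:Phi}
\Phi=TTC+\frac1n\sum_{|Z|=L}\big(\psi^Z-TTC\big).
\end{equation}
The weights in \eqref{eq:Phi} may add up to far more than one. The next lemma shows that only a few of the terms matter to any one agent.

\begin{lemma}\label{lem:mix}
Fix an agent $i$ and the reports of the others. There are at most $n$ cycles $Z$ for which $\psi^Z_i\ne TTC_i$ at some report of $i$. Consequently, $\Phi$ is strategy-proof.
\end{lemma}

\begin{proof}
Consider such a cycle $Z$ and such a report. Then $Z$ is a TTC cycle and $i\in R(Z)$. If $i\in Z$, then $Z$ is determined by the object that $i$ takes from $O_{R(\{i\})}$ under TTC. This leaves at most $|R(\{i\})|$ possibilities. If $i\notin Z$, then TTC can clear $I\setminus R(Z)$ and then $Z$ without letting $i$ point. So $Z$ is one of the disjoint cycles cleared when $i$ is frozen. These do not depend on her report, and there are at most $n-|R(\{i\})|$ of them.

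As a function of her report, $i$'s lottery in \eqref{eq:Phi} is therefore a convex combination, with fixed weights, of her assignments under TTC and under at most $n$ of the mechanisms $\psi^Z$. Each of these is strategy-proof by Lemma~\ref{lem:gadget}.
\end{proof}

\begin{lemma}\label{lem:ready}
For $L\le m\le M$, the expected number of ready cycles $Z$ of length $L$ with $|R(Z)|=m$ is at least $(m)_L/(L\,m^{L+1})$.
\end{lemma}

\begin{proof}
Fix $Z$ and a set $S\supseteq Z$ of size $m$. Put $f=m-L$, and form $G$ on $S$. Consider four events: $R(S)=S$; condition (a); $G$ has no cycle inside $S\setminus Z$; and $G$ has no cycle inside $Z\setminus\{\ell\}$. As in the proof of Lemma~\ref{lem:gadget}, they imply that $R(Z)=S$ and that every cycle of $G$ passes through $\ell$. So they imply that $Z$ is ready.

The first three events concern disjoint sets of agents. Their probabilities are $\binom nm^{-1}$, $m^{-L}$, and $1/(f+1)$, by Lemma~\ref{lem:count} and Cayley's formula. Given these events, each member of $Z\setminus\{\ell\}$ points independently and uniformly to one of the other $m-1$ vertices. By Cayley's formula, the fourth event has conditional probability $(f+1)m^{L-2}/(m-1)^{L-1}\ge(f+1)/m$. Multiply these probabilities and sum over the $\binom nm(m)_L/L$ choices of $(Z,S)$.
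\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Put $\lambda=\ln(1/\varepsilon)\in[2\ln n,n]$, $L=\lfloor\sqrt{n\lambda}/10\rfloor$, and $M=\lfloor n/2\rfloor$. By Lemmas~\ref{lem:gadget} and~\ref{lem:ready},
\begin{equation}\label{eq:dPhi}
d(\Phi)\ \ge\ \frac1{nL}\sum_{m=L}^M\frac{(m)_L}{m^{L+1}}.
\end{equation}
For $m\ge n/4$, we have $L\le m/2$, and so $(m)_L/m^L\ge e^{-L^2/m}\ge e^{-0.04\lambda}$. For large $n$, the sum of $1/m$ over $n/4\le m\le M$ is at least $1/2$. Also, $nL\le n^{3/2}\sqrt\lambda/10\le e^{0.75\lambda}e^{0.2\lambda}/10$. Hence $d(\Phi)\ge5e^{-0.99\lambda}\ge5\varepsilon$.

Let $B$ be the expected number of top cycles $Z$ with $|Z|=L$ and $|R(Z)|\le M$. Using Lemma~\ref{lem:count} and comparing with \eqref{eq:dPhi} term by term,
\begin{equation}\label{eq:B}
B=\sum_{m=L}^M\frac{(m)_L}{m\,n^L}\ \le\ nL\,2^{-L}d(\Phi).
\end{equation}

\underline{(1)} The mechanism $\Phi$ is strategy-proof and individually rational. It violates local unanimity only when it selects $\psi^Z(P)$ for a ready top cycle $Z$. So $\delta(\Phi)\le B/n\le L2^{-L}d(\Phi)$.

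\underline{(2)} Obtain $\Phi'$ from \eqref{eq:Phi} by omitting, at each profile, the terms for which $Z$ is a top cycle. Then $\Phi'$ is locally unanimous and individually rational. By \eqref{eq:B}, $d(\Phi')\ge d(\Phi)-B/n\ge d(\Phi)/2\ge\varepsilon$.

Call a cycle $Z$ \textit{almost top} if $|Z|=L$, $|R(Z)|\le M$, and all its members but at most one rank their successor's endowment first. Since $R(Z)$ is independent of the preferences of $Z$, the expected number of such cycles is at most $nLB$. Suppose that there is none at $P$, and fix an agent $i$. No report of $i$ can make a cycle that contains her both ready and top. Whether a cycle that does not contain her is top does not depend on her report. So her lottery is still a convex combination with fixed weights, as in Lemma~\ref{lem:mix}, and $g(P)=0$. By \eqref{eq:B},
\[
\delta(\Phi')\le nLB\le2n^2L^22^{-L}d(\Phi').
\]

Since $(\ln2)/10>1/20$, we have $2n^2L^22^{-L}\le e^{-\sqrt{n\lambda}/20}$ for large $n$, uniformly over our range of $\lambda$. Thus both $\Phi$ and $\Phi'$ have distance at least $\varepsilon$ and satisfy the required bound on $\delta/d$. Finally, use the chosen mechanism with a fixed probability $p$ and TTC otherwise. This multiplies $d$ by $p$ and $\delta$ by at most $p$, and it preserves the axioms that hold exactly. Choose $p$ so that the distance equals $\varepsilon$.
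\end{proof}

\subsection{Deterministic mechanisms}

When the altered cycles have no followers, they can all be altered at once.

\begin{proposition}\label{prop:det}
Let preferences be independent and uniformly distributed. For every $L\ge2$, there is $c_L>0$ such that, for every $n\ge\max\{L,3\}$, some deterministic, strategy-proof, and individually rational mechanism $\psi$ satisfies
\[
d(\psi)\ge c_L\qquad\text{and}\qquad\delta(\psi)\le(L-1)!\,n^{-L}.
\]
Hence there are no constants $c,k>0$ such that $\delta(\psi)\ge c\,(d(\psi)/n)^k$ for all $n$ and all deterministic mechanisms.
\end{proposition}

\begin{proof}
Take $M=L$. A ready cycle $Z$ then has $R(Z)=Z$, and $\psi^Z$ changes only the assignments of its members. Let $\psi$ give the members of each ready cycle $Z$ their assignments under $\psi^Z$, and give all other agents their TTC assignments. This mechanism is individually rational.

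Fix $i$ and the reports of the others. If a cycle $Z$ containing $i$ is ready at some report of $i$, then its set of members is $R(\{i\})$, and the preferences of its other members determine its cyclic order. So there is at most one such $Z$. Agent $i$ therefore faces either TTC or a single mechanism $\psi^Z$, and she cannot manipulate. By Lemmas~\ref{lem:count} and~\ref{lem:gadget}, $\delta(\psi)\le L!/(L\,n^L)$.

Let $X$ be the number of ready cycles. By Lemma~\ref{lem:ready}, $\E X\ge x$, where $x=L!/L^{L+2}$. Suppose that distinct cycles $Z$ and $Z'$ are both ready, and put $S=Z\cup Z'$. Every agent outside $Z$ prefers her TTC assignment to all objects in $O_Z$, and likewise for $Z'$. So $R(S)=S$, and each member of $S$ ranks her successor's endowment first in $O_S$. For a given pair, this has probability $\binom n{2L}^{-1}(2L)^{-2L}$. There are $\binom n{2L}(2L)!/L^2$ ordered pairs of disjoint cycles of length $L$, so $\E[X(X-1)]\le1$. By the Cauchy-Schwarz inequality,
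\[
d(\psi)=\Pr[X>0]\ \ge\ \frac{(\E X)^2}{\E X+1}\ \ge\ \frac{x^2}{x+1}.
\]
Take the right-hand side as $c_L$. The last assertion follows by choosing $L>k$ and letting $n$ grow.
\end{proof}

With $L=n$, this mechanism is strategy-proof, differs from TTC, and executes every top cycle with fewer than $n$ members. So on the unrestricted domain, the exact characterization of \citet{huzhang2025} by local unanimity and strategy-proofness fails if local unanimity is required only of proper subsets of the agents.

\end{document}
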